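# On the rate of lossless fully-distributed tests for quantized pairwise dependence: a formula for two sensors and uncomputability for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network without a fusion center tests whether its measurements are spatially independent. We ask how many bits per time slot it must broadcast to retain the asymptotic power of the centralized test, at every false-alarm level and against every local alternative. The measurements take $Q$ equiprobable values, and their dependence is bilinear along the edges of a known graph. Protocols may be nonlinear, randomized and interactive, with any number of rounds.

We bound this lossless rate on both sides by packings of orthogonal subspaces. If the graph is perfect, as it is for two sensors, the rate equals $\log Q$ times the vertex cover number. On other graphs, coding across time slots can do strictly better. Our main result is that the rate is uncomputable: no algorithm that is given the network and $Q$ approximates it within any fixed number of bits. This holds for three multichannel sensors with one parameter per edge, and for arbitrarily many single-channel sensors with one scalar parameter. The proof uses the permutation-strategy form of MIP\*=RE due to Bowen, Chapman and Vidick.

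## I. Introduction

In a fully-distributed sensor network there is no fusion center (FC). The nodes reach a decision by talking to one another, and their transmissions are the scarce resource. For this setting, Maya and Rey Vega [1] studied the L-MP test, which adds likelihood ratios built from the marginal distributions and needs a single consensus run. They distinguished local parameters from external ones, such as spatial correlations, which leave the marginals unchanged. The L-MP test cannot see the external parameters. The generalized likelihood ratio (GLR) test can, but the implementations tabulated in [1] may cost more than flooding the raw data. That paper closes by asking for fully-distributed tests that exploit the dependence.

Behind that table of particular algorithms lies a question about all of them. What is the least communication with which a network can match centralized performance? We answer it exactly for a large class of dependence graphs, and show that in general no algorithm can answer it.

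### A. Previous results in the literature

Inference from compressed dependent data goes back to [2], [3] and is surveyed in [4]. El Gamal and Lai [5] asked which rates give centralized performance at an FC, and showed that Slepian–Wolf rates are not always necessary. Hadar et al. [6] treated interactive estimation of one correlation with unlimited samples. Rahmani et al. [7] obtained nearly tight orders for covariance estimation. Lower bounds for the Gap-Hamming problem [8], [9] exploit the fluctuations of an inner product given a transcript, and [10] proves a two-party direct sum theorem for such conditional variances. Our converse starts from the same quantity.

Interactive problems with independent sources have so far been comparatively tractable. When a function must be computed in every slot of a broadcast network, the rate region has a single-letter description for each number of rounds [11]. The two-party information complexity of a function is computable [12]. A test, however, needs only a *sum over slots*, and we show that this changes the problem.

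Undecidability is known for network coding [13]. The recent work [14] obtains it for Gaussian network capacity from an undecidable problem about projective measurements. Such problems originate in MIP\*=RE [15], and we use the version in [16]. Projective packings of graphs come from [17], and the graph associated with a game from [18]. A gap-preserving reduction through that graph appears in [19]. Our Lemma 3 is an elementary variant of it.

### B. Contributions and results

Consider $n$ equiprobable $Q$-level channels with bilinear dependence along a graph $G$. Let $R^*$ be the lossless rate defined in Section II.

1. We give a block-coded statistic whose cost is governed by the dimensions of suitable orthogonal subspaces placed on the vertices of $G$ (Theorem 1).
2. We show that every interactive protocol yields an approximate packing of subspaces (Theorem 2). For perfect graphs this gives $R^*=\tau(G)\log Q$, where $\tau$ is the vertex cover number (Corollary 1).
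3. We prove that $R^*$ cannot be approximated within any additive constant, even for three sensors (Theorem 3). Both $Q$ and the number of channels are part of the input.

To our knowledge, this is the first uncomputability result for the rate of an inference problem in which all nodes may interact without restriction. The finite alphabet matters. For unquantized Gaussian sensors, the information lost at given rates has a closed form on every graph (Proposition 1).

Section II gives the model, Section III the statistics and Section IV the main results. Section V contains two applications. The lemmas are proved in the appendices.

*Notation.* Logarithms are in base 2. Projections are orthogonal, and real unless stated otherwise. $\|\cdot\|_F$ is the Frobenius norm, $\Phi$ the standard normal distribution function and $h_2$ the binary entropy. Expectations are under $\mathcal H_0$.

## II. Model

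A set of $n$ channels is divided among $N$ sensors. A known graph $G$ on the channels has an edge set $\mathcal E$ of size $M\ge1$, and each edge joins channels of different sensors. Every channel takes values in

$$\mathcal Z=\{-\tfrac{Q-1}{2},\,-\tfrac{Q-1}{2}+1,\dots,\tfrac{Q-1}{2}\},\qquad Q\ge2 .$$

Put $\sigma^2=(Q^2-1)/12$. The measurements in slots $l=1,\dots,L$ are independent, with distribution

$$p(z;\theta)=Q^{-n}\Big(1+\sigma^{-2}\sum_{uw\in\mathcal E}\theta_{uw}z_uz_w\Big),\qquad z\in\mathcal Z^n, \tag{1}$$

for small $\theta$. This is a Farlie–Gumbel–Morgenstern copula [20] quantized to equiprobable levels, and $\theta_{uw}$ is the correlation of channels $u$ and $w$. We write $\mathbf z_u\in\mathcal Z^L$ for the record of channel $u$.

The null hypothesis is $\mathcal H_0:\theta=0$, and the local alternatives are $\theta=h/\sqrt L$. We consider two versions.

- In the **vector model**, $h$ is any nonzero vector in $\mathbb R^M$.
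- In the **scalar model**, each sensor has one channel and $h$ is a positive multiple of $(1,\dots,1)$.

No sensor's marginal depends on $\theta$, so the parameter is external in the sense of [1].

**Protocols.** Sensors broadcast over a connected radio graph, in which two sensors are neighbors at least whenever $G$ joins two of their channels. At each step one sensor transmits one bit, which is charged once. The bit may depend on that sensor's data, on the bits it has heard, and on random coins independent of the data. The earlier bits and the coins determine who speaks next and when the protocol ends. Lengths are counted in the worst case.

The transcript $\Pi$ consists of all bits and all coins, and a test is any function of $\Pi$. This generous convention only strengthens the lower bounds. In our schemes, the final statistic is known at every node.

**Definition.** A sequence of protocols, indexed by $L$, is *lossless* if, for every allowed $h$ and every $\alpha\in(0,1)$, some tests based on $\Pi$ have limiting false-alarm probability $\alpha$ and limiting power

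$$\Phi\big(\|h\|-\Phi^{-1}(1-\alpha)\big) \tag{2}$$

against $\theta=h/\sqrt L$. The *lossless rate* $R^*$ is the infimum of all $R$ for which a lossless sequence uses at most $RL+o(L)$ bits.

Expression (2) is the limiting power of the centralized Neyman–Pearson test.

## III. Statistics under study

### A. The centralized statistic

The normalized score $S\in\mathbb R^M$ has entries

$$S_{uw}=\frac{\langle \mathbf z_u,\mathbf z_w\rangle}{\sigma^2\sqrt L}. \tag{3}$$

It is asymptotically $\mathcal N(0,I)$ under $\mathcal H_0$ and $\mathcal N(h,I)$ under the local alternative. In the vector model, twice the natural logarithm of the GLR statistic is asymptotically equivalent to $\|S\|^2$. Define the *loss* of a protocol by

$$\Delta=\begin{cases}\sum_{e\in\mathcal E}\mathbb E\operatorname{Var}(S_e\mid\Pi)&\text{in the vector model},\\[2pt] \mathbb E\operatorname{Var}\big(\sum_{e\in\mathcal E}S_e\mid\Pi\big)&\text{in the scalar model}.\end{cases}$$

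This is the trace of the Fisher information per slot that the transcript loses at $\theta=0$.

**Lemma 1.** *In either model, a sequence of protocols is lossless if and only if $\Delta\to0$.*

The proof is in Appendix A.

### B. A block-coded fully-distributed statistic

Call a subspace $V\subseteq\mathbb R^b$ *simple* if $V$ or $V^\perp$ is spanned by vectors $v_1,\dots,v_r$ with entries in $\{0,\pm1\}$ and disjoint nonempty supports. The case $r=0$ is allowed. Fix such a description, let $s_i$ be the support sizes, and put $\omega(V)=\sum_i\log s_i\le b$.

Suppose each channel $u$ has a simple subspace $V_u\subseteq\mathbb R^b$, with $V_u\perp V_w$ on every edge. The following scheme exchanges partial descriptions and then, like the L-MP test, only adds local terms.

**Algorithm 1.**

1. Split each record $\mathbf z_u$ into blocks of $b$ slots. Broadcast the class of each block modulo $V_u$, and broadcast any leftover slots in full.
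2. Let $\mathbf c_u$ be the lexicographically first record consistent with the message of channel $u$.
3. Orient each edge $uw$. The owner of $u$ computes $\langle \mathbf z_u-\mathbf c_u,\mathbf c_w\rangle$, and the owner of $w$ computes $\langle \mathbf c_u,\mathbf z_w\rangle$.
4. Flood these $2M$ numbers and add the two that belong to each edge.

**Theorem 1.** *For model (1) and subspaces as above, Algorithm 1 computes $S$ exactly at every node with $RL+o(L)$ bits, where*

$$R=\Big(n-\frac1b\sum_u\dim V_u\Big)\log Q+\frac1b\sum_u\omega(V_u). \tag{4}$$

*The last term is at most $n$.*

*Proof.* Each block of $\mathbf z_u-\mathbf c_u$ lies in $V_u$, so $\langle \mathbf z_u-\mathbf c_u,\mathbf z_w-\mathbf c_w\rangle=0$ on every edge. The two numbers of step 3 therefore add up to $\langle \mathbf z_u,\mathbf z_w\rangle$. They are multiples of $1/4$ bounded by $LQ^2$, so step 4 costs $O(\log L)$ bits.

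It remains to show that $\mathcal Z^b$ meets at most $Q^{b-\dim V}2^{\omega(V)}$ classes modulo a simple subspace $V$.

If the $v_i$ span $V^\perp$, a class is determined by the numbers $\langle z,v_i\rangle$. The $i$-th of them takes at most $s_iQ$ values.

If the $v_i$ span $V$, each coordinate outside their supports contributes a factor $Q$. On the support of $v_i$, every class contains exactly one point $z$ of the box $\mathcal Z^{s_i}$ for which $z-v_i$ is outside the box. There are $Q^{s_i}-(Q-1)^{s_i}\le s_iQ^{s_i-1}$ such points.

In both cases the bound follows. Encoding all blocks of a channel together gives (4). ∎

For $b=1$ we may take $V_u=\{0\}$ on a vertex cover and $V_u=\mathbb R$ elsewhere. The channels in the cover then send their raw data, and

$$R^*\le\tau(G)\log Q. \tag{5}$$

## IV. Asymptotic performance analysis

### A. A lower bound for all protocols

For $c>0$ define

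$$\alpha_c(G)=\sup\ \frac1b\Big[\sum_u\operatorname{tr}P_u-c\sum_{uw\in\mathcal E}\operatorname{tr}(P_uP_w)\Big], \tag{6}$$

where the supremum is over all $b\ge1$ and all families of projections $P_u$ on $\mathbb R^b$. Put $\alpha^*(G)=\inf_{c>0}\alpha_c(G)$. This is a relaxed form of the projective packing number of [17], in which orthogonality is enforced by a penalty.

The next lemma converts entropy into dimension. It is proved in Appendix B.

**Lemma 2.** *Given $Q$ and a rational $\varepsilon\in(0,1]$, one can compute a rational $\lambda>0$ with the following property for every $L$. If the covariance matrix of a random vector $\mathbf z\in\mathcal Z^L$ has $d$ eigenvalues larger than $\lambda$, then*

$$H(\mathbf z)\le(d+\varepsilon L)\log Q .$$

**Theorem 2.** *Let $c>0$, and let $\varepsilon$ and $\lambda$ be as in Lemma 2. In either model and for every $L$, a protocol with at most $RL$ bits and loss $\Delta$ satisfies*

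$$R\ge\Big(n-\alpha_c(G)-n\varepsilon-\frac{c\,\sigma^4\Delta}{\lambda^2}\Big)\log Q. \tag{7}$$

*Consequently $R^*\ge(n-\alpha^*(G))\log Q$.*

*Proof.* Fix $\Pi$. Each transmitted bit constrains only the data of its speaker, so the data consistent with $\Pi$ form a product set over the sensors. Hence the sensors remain independent given $\Pi$.

Let $\mathbf m_u$ and $K_u$ be the conditional mean and covariance of $\mathbf z_u$, and put $\tilde{\mathbf z}_u=\mathbf z_u-\mathbf m_u$. For an edge $uw$,

$$\langle \mathbf z_u,\mathbf z_w\rangle=\langle\tilde{\mathbf z}_u,\tilde{\mathbf z}_w\rangle+\langle\tilde{\mathbf z}_u,\mathbf m_w\rangle+\langle \mathbf m_u,\tilde{\mathbf z}_w\rangle+\langle \mathbf m_u,\mathbf m_w\rangle .$$

The first term has conditional variance $\operatorname{tr}(K_uK_w)$ and is uncorrelated with the others. In the scalar model all channels are conditionally independent, so the first term is also uncorrelated with every term of every other edge. In both models, therefore,

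$$\mathbb E\sum_{uw\in\mathcal E}\operatorname{tr}(K_uK_w)\le\sigma^4L\Delta .$$

Let $P_u$ project onto the eigenvectors of $K_u$ with eigenvalues larger than $\lambda$. Since $K_u\succeq\lambda P_u$, we have $\operatorname{tr}(K_uK_w)\ge\lambda^2\operatorname{tr}(P_uP_w)$. Applying (6) with $b=L$ to each transcript gives

$$\mathbb E\sum_u\operatorname{tr}P_u\le L\,\alpha_c(G)+c\,\sigma^4L\Delta/\lambda^2. \tag{8}$$

Given the coins, there are at most $2^{RL}$ transcripts. Subadditivity of entropy and Lemma 2 yield

$$nL\log Q-RL\le\sum_uH(\mathbf z_u\mid\Pi)\le\Big(\mathbb E\sum_u\operatorname{tr}P_u+n\varepsilon L\Big)\log Q .$$

Together with (8), this proves (7). For a lossless sequence, $\Delta\to0$ by Lemma 1. Let $L\to\infty$, then $\varepsilon\to0$, and optimize over $c$. ∎

To evaluate the bound, take projections $P_1,\dots,P_k$ on $\mathbb R^b$. Let the columns of $T$ consist of orthonormal bases of their ranges. The matrix $T^{\mathsf T}T$ has order $\sum_i\operatorname{tr}P_i$ and rank at most $b$. Counting its zero eigenvalues gives

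$$\sum_i\operatorname{tr}P_i-b\le\|T^{\mathsf T}T-I\|_F^2=2\sum_{i<j}\operatorname{tr}(P_iP_j). \tag{9}$$

**Corollary 1.** *In either model, if the vertices of $G$ can be partitioned into $k$ cliques, then $R^*\ge(n-k)\log Q$. In particular:*

*i) If $G$ is perfect, then $R^*=\tau(G)\log Q$.*

*ii) For every $G$, $\ \frac12\tau(G)\log Q\le R^*\le\tau(G)\log Q$.*

*Proof.* Applying (9) to each clique gives $\alpha_2(G)\le k$. A perfect graph has a partition into $n-\tau(G)$ cliques [21], and (5) then gives i). For ii), use the edges of a maximal matching together with the remaining single vertices. Such a matching has at least $\tau(G)/2$ edges. ∎

With two sensors, $G$ is bipartite, so $R^*$ is $\log Q$ times the size of a maximum matching. With single-channel sensors and $G$ complete, $R^*=(N-1)\log Q$. In that case no amount of interaction improves on having all sensors but one broadcast their raw data.

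### B. Uncomputability of the lossless rate

A *game* consists of:

- finitely many questions $x$, each with an answer set $\{0,1\}^{\ell(x)}$;
- a probability distribution on pairs of questions;
- for each pair in its support, a list of rejected pairs of answers.

A *strategy* of dimension $b$ assigns to each question $x$ projections $F_{x,a}$ on $\mathbb C^b$ that sum to $I$. It answers $(x,y)$ by $(a,a')$ with probability $\operatorname{tr}(F_{x,a}F_{y,a'})/b$. We use the following consequence of the main theorem of [16].

**Theorem A** (Bowen, Chapman and Vidick). *There is an algorithm that maps each Turing machine to a game with these properties.*

*i) If the machine halts, some strategy is never rejected and has the form*

$$F_{x,a}=\prod_{i=1}^{\ell(x)}\tfrac12\big(I+(-1)^{a_i}U_{x,i}\big),$$

*where, for each $x$, the $U_{x,i}$ are commuting signed permutation matrices with square $I$.*

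*ii) If the machine does not halt, every strategy is accepted with probability at most $1/2$.*

The signed permutations are essential here. They make the subspaces simple, so the overhead in (4) does not depend on the dimension of the strategy, which has no computable bound.

Following [18], associate a graph $G_0$ with the game. Its vertices are the pairs $(x,a)$, omitting those for which $(a,a)$ is a rejected answer to $(x,x)$. Two distinct vertices are adjacent if they have the same question, or if they form a rejected pair in either order. By adding a question that is never asked, we may assume that $G_0$ has an edge.

Let $t$ be the number of questions and $m$ the largest size of an answer set. Put $\varepsilon_0=1/(100m)$.

**Lemma 3.** *i) If the machine halts, there are simple subspaces $V_u\subseteq\mathbb R^b$, orthogonal along the edges of $G_0$, with $\sum_u\dim V_u=tb$.*

*ii) If it does not halt, then $\alpha_3(G_0)\le t-\varepsilon_0$.*

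The proof is in Appendix C. We can now state the main result.

**Theorem 3.** *Consider either of the following classes of networks with distribution (1):*

*(a) the scalar model, with any number of single-channel sensors;*

*(b) the vector model, with three sensors and any number of channels.*

*Given a Turing machine and an integer $\gamma\ge1$, one can compute a network in the class, an alphabet size $Q$, an integer $R_0$ and a rational $\delta>0$ such that:*

*i) if the machine halts, every node can compute $S$ exactly with $R_0L+o(L)$ bits in total, so $R^*\le R_0$;*

*ii) if it does not halt, then for every $L$, every protocol with at most $(R_0+\gamma)L$ bits has $\Delta\ge\delta$, so $R^*\ge R_0+\gamma$.*

*Hence, in either class, no algorithm approximates $R^*$ within a fixed additive constant.*

*Proof.* We first construct a graph $G$ and an integer $t'$ for which both statements of Lemma 3 hold with $(G,t')$ in place of $(G_0,t)$.

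For class (a), take $G=G_0$ and $t'=t$, with one sensor per vertex.

For class (b), we adapt the double subdivision of [22]. Orient the $M_0$ edges of $G_0$. Replace each edge $uw$ by nine paths $u-u'-w'-w$, each with two new vertices. Give the original vertices to sensor 1, all vertices of type $u'$ to sensor 2, and all vertices of type $w'$ to sensor 3. Every edge now joins different sensors. Put $t'=t+9M_0$.

If the machine halts, extend the subspaces of Lemma 3 by $V_{u'}=V_u^\perp$ and $V_{w'}=V_u$. These are simple and orthogonal along each path. Each path adds $b$ to the total dimension, which becomes $t'b$.

If it does not halt, consider arbitrary projections on $\mathbb R^b$ along one path. With $D=I-P_{u'}-P_{w'}$,

$$\|D\|_F^2=b-\operatorname{tr}P_{u'}-\operatorname{tr}P_{w'}+2\operatorname{tr}(P_{u'}P_{w'}).$$

Also $P_uP_w=P_uDP_w+P_uP_{u'}P_w+P_uP_{w'}P_w$. For projections, $\operatorname{tr}(PP')=\|PP'\|_F^2$, so

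$$\tfrac13\operatorname{tr}(P_uP_w)\le\|D\|_F^2+\operatorname{tr}(P_uP_{u'})+\operatorname{tr}(P_{w'}P_w).$$

Combining the two displays,

$$\operatorname{tr}P_{u'}+\operatorname{tr}P_{w'}-3\big[\operatorname{tr}(P_uP_{u'})+\operatorname{tr}(P_{u'}P_{w'})+\operatorname{tr}(P_{w'}P_w)\big]\le b-\tfrac13\operatorname{tr}(P_uP_w).$$

Summing over the nine paths of every edge gives $\alpha_3(G)\le9M_0+\alpha_3(G_0)\le t'-\varepsilon_0$.

In both classes, let $n$ be the number of vertices of $G$ and set

$$q=200m(n+\gamma+1),\qquad Q=2^q,\qquad R_0=(n-t')q+n .$$

If the machine halts, Theorem 1 proves i).

Otherwise apply Theorem 2 with $c=3$ and $\varepsilon=\varepsilon_0/(2n)$, and put $\delta=\lambda^2/(3\sigma^4q)$. Since $\varepsilon_0q/2=n+\gamma+1$, inequality (7) gives

$$R\ge(n-t'+\varepsilon_0/2)\,q-\Delta/\delta=R_0+\gamma+1-\Delta/\delta .$$

Thus $R\le R_0+\gamma$ forces $\Delta\ge\delta$, and Lemma 1 completes the proof of ii).

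An approximation of $R^*$ with error below $\gamma/2$ would decide whether the machine halts. ∎

The theorem rules out every characterization of $R^*$ that can be evaluated to a prescribed accuracy, single-letter or otherwise. Since $\delta$ is computable, it also rules out computing the smallest asymptotic loss at a given rate.

## V. Applications

### A. A network in which coding across time helps

Take 24 single-channel sensors labeled by Peres's lines in $\mathbb R^4$ [23]. These are spanned by the four vectors $e_i$, the twelve vectors $e_i\pm e_j$ with $i<j$, and the eight vectors $(1,\pm1,\pm1,\pm1)$. Join two sensors in $G$ when their lines are orthogonal.

The lines split into six orthogonal bases:

- the standard basis;
- three bases $\{e_i\pm e_j,\ e_k\pm e_l\}$, one for each pairing of the coordinates;
- two bases of sign vectors, distinguished by the parity of the number of minus signs.

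Corollary 1 gives $R^*\ge18\log Q$. Now use each line as the subspace $V_u$, with $b=4$. The overhead in (4) is $(12\cdot1+8\cdot2)/4=7$, so

$$18\log Q\le R^*\le18\log Q+7 .$$

On the other hand, $\tau(G)\ge19$. An independent set of size six would contain one line from each basis. It would contain some $e_i$, and hence one of $e_i\pm e_j$ for each $j\ne i$. Only one sign line is nonorthogonal to all three of these, so one of the last two bases would be missed.

Compare this with a scheme that runs a one-slot protocol in every slot, compresses its transcript $W$ to $I(W;z)$ bits, and finishes with sums of local terms. To be exact, it needs each product $z_uz_w$ to have the form $f(z_u)+g(z_w)$ given $W$. On a product set, this forces one of the two factors to be constant. The undetermined channels then form an independent set, so $I(W;z)\ge19\log Q$.

Block coding therefore beats all such schemes once $Q>128$. Table I shows the case of 8-bit samples.

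*Table I. Bits per slot for the 24-sensor network with $Q=256$.*

| Scheme | Rate |
|---|---|
| Broadcasting all raw measurements | 192 |
| Any exact slot-by-slot scheme as above | at least 152 |
| Algorithm 1 with $b=4$ | 151 |
| Any lossless protocol | at least 144 |

### B. Unquantized Gaussian sensors

Consider the unit-variance form of the Gaussian test against independence in [1]. Each sensor has one centered Gaussian channel, with correlation $\theta_{uw}$ on the edges of $G$ and zero elsewhere. Define $S$ by (3) with $\sigma=1$, and $\Delta$ as in the vector model.

**Proposition 1.** *In this Gaussian model, if each sensor $u$ may transmit $R_uL+o(L)$ bits, the smallest attainable value of $\lim\Delta$ is*

$$\sum_{uw\in\mathcal E}2^{-2(R_u+R_w)} .$$

*Proof.* Given the coins and the other sensors' data, the transcript takes at most $2^{R_uL+o(L)}$ values. By independence, $I(\mathbf z_u;\Pi)\le R_uL+o(L)$. Since Gaussian laws maximize entropy for a given covariance,

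$$L^{-1}\,\mathbb E\log\det K_u\ge-2R_u-o(1).$$

As in Theorem 2, $\operatorname{Var}(S_{uw}\mid\Pi)\ge\operatorname{tr}(K_uK_w)/L$. By the arithmetic–geometric mean inequality, this is at least $(\det K_u\det K_w)^{1/L}$. Jensen's inequality gives the lower bound.

For achievability, each sensor applies an independent public Haar rotation and a Gaussian rate–distortion code. Let $\mathbf c_u$ be the reconstruction in the original coordinates. The errors $\mathbf z_u-\mathbf c_u$ are independent, with second-moment matrices $(2^{-2R_u}+o(1))I$.

Run steps 3 and 4 of Algorithm 1. Clipping and rounding the local terms to $O(\log L)$ bits adds $o(1)$ to the mean-square error. The remaining error in $S_{uw}$ is $\langle \mathbf z_u-\mathbf c_u,\mathbf z_w-\mathbf c_w\rangle/\sqrt L$, whose second moment tends to $2^{-2(R_u+R_w)}$. ∎

With Gaussian data, spreading each sensor's rate evenly over all directions is optimal, and no finite rate gives zero loss. With quantized data, a subspace can be described exactly at finite cost, which is why packings arise.

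## VI. Concluding remarks

For quantized sensors with bilinear dependence, we have bounded the rate needed to keep centralized performance by packings of orthogonal subspaces. On perfect graphs, which include all two-sensor networks of this model, broadcasting the raw data of a minimum vertex cover is optimal among all interactive protocols. With three sensors, the optimal rate is uncomputable, although it always lies within a factor of two of the vertex cover cost.

Two restrictions remain. Our lower bounds concern protocols that preserve all operating points, and we do not know whether a single prescribed operating point can be reached at a lower rate. Also, the alphabet in Theorem 3 grows with the Turing machine. Whether the rate is computable for binary channels is open.

## Appendix A. Proof of Lemma 1

The products $z_uz_w/\sigma^2$ are bounded, centered and orthonormal under $\mathcal H_0$. A Taylor expansion shows that the likelihood ratio of $\theta=h/\sqrt L$ satisfies

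$$\Lambda-\exp\big(h^{\mathsf T}S-\|h\|^2/2\big)\to0$$

in probability. Both terms have bounded second moments, so the convergence also holds in $L^1$. The local alternatives are contiguous to $\mathcal H_0$ [24, Ch. 6–7].

Fix an allowed $h$ and put $Y=h^{\mathsf T}S/\|h\|$. The test $\phi^*=\mathbf 1\{Y>r\}$ has limiting level $1-\Phi(r)$ and limiting power (2).

If $\Delta\to0$, then $Y-\mathbb E[Y\mid\Pi]\to0$ in probability under $\mathcal H_0$, and by contiguity under the alternative. Thresholding $\mathbb E[Y\mid\Pi]$ therefore attains (2).

Conversely, let $\phi$ be a test based on $\Pi$ with the same limiting level and power as $\phi^*$. Put $\Psi(y)=\exp(\|h\|y-\|h\|^2/2)$. Then $\mathbb E[(\phi^*-\phi)(\Lambda-\Psi(r))]\to0$. The factor $\phi^*-\phi$ has the sign of $\Psi(Y)-\Psi(r)$ whenever it is nonzero, so

$$\mathbb E\big[\,|\phi^*-\phi|\,|\Psi(Y)-\Psi(r)|\,\big]\to0 .$$

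Since $Y$ has a continuous limit law, $\mathbb E|\phi^*-\phi|\to0$.

Apply this to a finite grid of thresholds. Every step function of $Y$ is then approximated in $L^2$ by functions of $\Pi$. Since $\mathbb EY^4$ is bounded, widening and refining the grid gives $\mathbb E\operatorname{Var}(Y\mid\Pi)\to0$. Take $h$ to be each coordinate vector in the vector model, and $(1,\dots,1)$ in the scalar model. ∎

## Appendix B. Proof of Lemma 2

Choose a rational $\eta\in(0,1/8]$ with $h_2(4\eta)+4\eta\le\varepsilon/2$. Then choose a rational $\lambda\in(0,1)$ with

$$\frac{\log\big((2+2Q^2)/\eta\big)}{\log(1/\lambda)}\le\frac\varepsilon2 .$$

Let $K$ be the covariance of $\mathbf z$. Let $v_l$ be the mean-square error of the best affine prediction of $z_l$ from $z_1,\dots,z_{l-1}$.

Add independent noise of variance $\lambda$ to each coordinate. The prediction errors become at least $v_l+\lambda$, and their product is $\det(K+\lambda I)$. Hence

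$$\sum_l\log(1+v_l/\lambda)\le\log\det(I+K/\lambda).$$

An eigenvalue $\mu\le\lambda$ of $K$ contributes at most $1$ to the right side. An eigenvalue $\mu>\lambda$ contributes at most $\log(1/\lambda)+\log(1+\mu)$. Since $\operatorname{tr}K\le LQ^2$, concavity bounds the right side by $d\log(1/\lambda)+L\log(2+2Q^2)$.

Let $k$ be the number of indices with $v_l>\eta$. Then

$$k\log(\eta/\lambda)\le d\log(1/\lambda)+L\log(2+2Q^2).$$

Using $k\le L$ and the choice of $\lambda$, we get $k\le d+\varepsilon L/2$.

Each of these $k$ coordinates has conditional entropy at most $\log Q$. For any other coordinate, rounding the prediction to the nearest point of $\mathcal Z$ fails with probability at most $4\eta$. Fano's inequality gives

$$H(z_l\mid z_1,\dots,z_{l-1})\le h_2(4\eta)+4\eta\log Q\le\tfrac\varepsilon2\log Q .$$

The chain rule completes the proof. ∎

## Appendix C. Proof of Lemma 3

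### A. The machine halts

Let $V_{x,a}\subseteq\mathbb R^b$ be the range of the real projection $F_{x,a}$ of Theorem A. It is the solution set of the equations $U_{x,i}z=(-1)^{a_i}z$.

These equations identify coordinates up to sign. On each orbit of the underlying permutations, the solution space is therefore zero or is spanned by one vector of signs. So $V_{x,a}$ is simple.

A rejected pair has $\operatorname{tr}(F_{x,a}F_{y,a'})=0$, so its subspaces are orthogonal. In particular, the omitted vertices have $F_{x,a}=0$. For each question, the subspaces are mutually orthogonal and their dimensions add up to $b$. The total dimension is $tb$.

### B. The machine does not halt

Suppose that $\alpha_3(G_0)>t-\varepsilon_0$. Then there are projections $P_{x,a}$ on some $\mathbb R^b$ with

$$\sum_xr_x-3\beta b>(t-\varepsilon_0)b, \tag{10}$$

where $r_x=\sum_a\operatorname{tr}P_{x,a}$ and $\beta b$ is the sum of $\operatorname{tr}(P_uP_w)$ over the edges of $G_0$. We construct a strategy that contradicts Theorem A.

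Let $T_x$ be the $b\times r_x$ matrix formed from orthonormal bases of the ranges of the $P_{x,a}$. Label each column by its answer $a$. Put $e_x=\|T_x^{\mathsf T}T_x-I\|_F^2$. By (9),

$$r_x\le b+e_x,\qquad\sum_xe_x\le2\beta b .$$

Substituting in (10) gives $\beta<\varepsilon_0$. It then gives, for every $x$,

$$(1-3\varepsilon_0)b\le r_x\le(1+2\varepsilon_0)b .$$

Let $b'=\max(b,\max_xr_x)$. Pad every $T_x$ with zero rows and columns to size $b'\times b'$, and label the new columns by arbitrary answers. After padding,

$$\|T_x^{\mathsf T}T_x-I\|_F^2=e_x+b'-r_x\le7\varepsilon_0b .$$

Let $O_x$ be an orthogonal factor in the polar decomposition of $T_x$. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we have $\|T_x-O_x\|_F^2\le7\varepsilon_0b$. Let $F_{x,a}$ project onto the columns of $O_x$ labeled $a$. These projections form a strategy of dimension $b'$.

Fix a pair $(x,y)$ in the support of the question distribution. Its rejection probability is $1/b'$ times the sum of the squared entries of $O_x^{\mathsf T}O_y$ whose row and column labels form a rejected pair.

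The corresponding entries of $T_x^{\mathsf T}T_y$ have squared sum at most $2\beta b\le2\varepsilon_0b$. This includes the case $x=y$, because an omitted vertex labels only zero columns of $T_x$.

The matrix $T_xT_x^{\mathsf T}$ is a sum of at most $m$ projections, so $T_x$ has operator norm at most $\sqrt m$. Therefore

$$\|O_x^{\mathsf T}O_y-T_x^{\mathsf T}T_y\|_F\le\|O_x-T_x\|_F+\sqrt m\,\|O_y-T_y\|_F\le2\sqrt{7m\varepsilon_0b}.$$

The rejection probability is thus at most

$$\big(\sqrt2+2\sqrt7\big)^2m\varepsilon_0<0.49 .$$

This holds for every pair in the support, so the strategy is accepted with probability above $1/2$. This contradicts Theorem A. ∎
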